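# Universal Inference with Gaussian Pseudolikelihoods: The Price of an Unknown Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen (2020) obtained finite-sample valid inference from split composite likelihood ratios by taking their $\gamma$th root, where $\gamma$ is the total weight of the factors. We ask how small $\gamma$ can be in a Gaussian model. When the covariance is known, the answer is an eigenvalue. For products of full conditional densities, we prove that an unknown covariance raises the answer by a factor of at most two, in every model and dimension, and that two is optimal. In particular, for totally positive Gaussian vectors in dimension $d$, Besag's pseudolikelihood requires exactly $\gamma=\min\{d,4\}$. For graphical models, the optimum is at most twice a Lovász number, and we construct a graph on which it strictly exceeds that number.

## 1 Introduction

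Let $X\in\mathbb R^d$ be normal with mean $\mu$ and precision matrix $K$. Suppose that $\theta=(\mu,K)$ lies in $\Theta=\mathbb R^d\times\mathbb K$, where $\mathbb K$ is an arbitrary non-empty set of positive definite matrices. For disjoint $A,B\subseteq[d]=\{1,\dots,d\}$ with $A\neq\emptyset$, choose weights $\beta_{A|B}\ge0$, not all zero, and form the composite likelihood (CL)
$$p_\beta(x;\theta)=\prod_{A,B}p(x_A\mid x_B;\theta)^{\beta_{A|B}}.$$
A factor is a *marginal* if $B=\emptyset$. It is a *full conditional* if $B=[d]\setminus A$, in which case we write $\beta_A$ for its weight. The pseudolikelihood of Besag (1975) is the product of the $d$ single-coordinate full conditionals, with unit weights.

Take a second parameter value $\tilde\theta=(\tilde\mu,L)$ and a normaliser $\gamma>0$, and put
$$\Lambda_\gamma(x;\tilde\theta,\theta)=\left\{\frac{p_\beta(x;\tilde\theta)}{p_\beta(x;\theta)}\right\}^{1/\gamma},\qquad \mathcal E_\gamma(\tilde\theta,\theta)=\mathrm E_\theta\big[\Lambda_\gamma(X;\tilde\theta,\theta)\big].$$
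We call $\gamma$ *valid* if
$$\mathcal E_\gamma(\tilde\theta,\theta)\le1\quad\text{for all }\theta,\tilde\theta\in\Theta. \tag{1}$$
This is the strong central condition of van Erven et al. (2015), and it is all that the universal confidence sets and tests of Wasserman et al. (2020) require. Using Hölder's inequality, Nguyen (2020) proved that $\gamma=\sum\beta_{A|B}$ is always valid; see also Nguyen et al. (2021). For Besag's pseudolikelihood, this divides the logarithmic evidence by $d$.

By Jensen's inequality and Fatou's lemma, the valid normalisers form a closed half-line, whose endpoint we denote by $\gamma^*(\mathbb K)$. Write
$$-2\log p_\beta(x;\theta)=(x-\mu)^\top H_K(x-\mu)-\phi_K+\text{const},\qquad \kappa(K)=\lambda_{\max}(K^{-1}H_K),$$
where the constant does not depend on $\theta$. If the covariance is known, so that $\mathbb K=\{K\}$, a direct calculation gives $\gamma^*=\kappa(K)$ (Lemma 2). This is the largest of the eigenvalues that govern the CL ratio test for the mean (cf. Varin et al., 2011). Hence, in general,
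$$\gamma^*(\mathbb K)\ge\kappa(\mathbb K):=\sup_{K\in\mathbb K}\kappa(K). \tag{2}$$
How much more must be paid when the covariance is unknown?

For marginals, nothing more is needed. This follows from Theorem 1(i) of Chen et al. (2015), a form of the inequality of Brascamp and Lieb (1976), applied with exponents $\gamma/\beta_{A|\emptyset}$. That theorem is the closest earlier result known to us. It does not help with full conditionals, which may each depend on every coordinate. For a Markov field, one can instead combine the coding sets of Besag (1974) by Hölder's inequality, in the manner of Janson (2004) and Pelekis et al. (2017). This gives the fractional chromatic number of the graph, which is again $d$ when the graph is unrestricted.

We show that the price for full conditionals is a factor of at most two, and that this constant is attained. No convexity of $\mathbb K$, sparsity, or bound on condition numbers is assumed. For general conditionals, the price is unbounded. The upper bound comes from a new determinant inequality, Lemma 1.

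Section 2 states the results and Section 3 proves them. The Appendix lists the published facts on which the proofs rely.

## 2 Main results

Suppose first that all factors are full conditionals, possibly of overlapping blocks. If $I_A$ consists of the columns of the identity matrix indexed by $A$, then
$$H_K=\sum_A\beta_A\,KI_AK_{AA}^{-1}I_A^\top K,\qquad \phi_K=\sum_A\beta_A\log\det K_{AA}. \tag{3}$$
For Besag's pseudolikelihood, $\kappa(K)$ is thus the largest eigenvalue of $K^\circ=(K_{ij}/\sqrt{K_{ii}K_{jj}})_{i,j}$.

**Proposition 1.** *For any product of full conditionals and any $\theta=(\mu,K)$ and $\tilde\theta=(\tilde\mu,L)$,*
$$\gamma\ge2\max\{\kappa(K),\kappa(L)\}\quad\text{implies}\quad\mathcal E_\gamma(\tilde\theta,\theta)\le1.$$
*Consequently, every model satisfies $\kappa(\mathbb K)\le\gamma^*(\mathbb K)\le2\kappa(\mathbb K)$.*

The factor two is needed in familiar models. Recall that a Gaussian law is multivariate totally positive of order two (MTP$_2$) exactly when $K_{ij}\le0$ for all $i\ne j$ (Karlin and Rinott, 1983). Let $\mathbb K_+$ be the set of these precision matrices, and let $\mathbb K_r=\{K:\kappa(K)\le r\}$.

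**Proposition 2.** *The following hold for Besag's pseudolikelihood.*

*(a) If $K$ is an interior point of $\mathbb K$ and $v$ is a unit leading eigenvector of $K^\circ$, then*
$$\gamma^*(\mathbb K)\ge2\kappa(K)-\kappa(K)^2\sum_iv_i^4.$$

*(b) For each integer $r\ge2$, we have $\gamma^*(\mathbb K_r)=\min\{d,2r\}$.*

*(c) We have $\mathbb K_+\subseteq\mathbb K_2$, and $\gamma^*(\mathbb K)=\min\{d,4\}$ whenever $\mathbb K_+\subseteq\mathbb K\subseteq\mathbb K_2$.*

Part (a) shows that the factor two is nearly attained in a full-dimensional model when the leading eigenvector is spread over many coordinates. Part (c) covers the MTP$_2$ model and the walk-summable model of Malioutov et al. (2006). In these models, for $d\ge4$, the logarithm of Nguyen's split statistic can be multiplied by $d/4$ and by no larger constant, with no knowledge of the graph.

Proposition 1 does not extend to arbitrary conditionals.

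**Proposition 3.** *For each $m\in\mathbb N$, there are a model in dimension $2m$ and a CL with $m$ conditional factors of unit weight such that $\kappa(\mathbb K)\le2$ and $\gamma^*(\mathbb K)=m$.*

### 2.1 Graphical models

Let $G$ be a graph on $[d]$. A matrix is *supported on $G$* if its $(i,j)$ entry vanishes whenever $i$ and $j$ are distinct and non-adjacent. Let $\mathbb K_G$ contain all such positive definite matrices, and use the single-coordinate full conditionals with weights $\beta_i>0$.

A *representation* of $G$ is a family of unit vectors $u_i$ with $u_i\perp u_j$ for distinct non-adjacent $i,j$. The weighted Lovász number of the complement of $G$ is
$$\bar\vartheta(G,\beta)=\max\sum_i\beta_i\langle u,u_i\rangle^2, \tag{4}$$
where the maximum is over representations and unit vectors $u$. It can be computed by semidefinite programming (Lovász, 1979; Grötschel et al., 1986). We omit $\beta$ when all weights equal one.

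The *projective rank* $\xi_f(G)$ of Mančinska and Roberson (2016) is the infimum of $m/r$ over families of rank-$r$ orthogonal projections $\Pi_i$ on $\mathbb C^m$ such that $\Pi_i\Pi_j=0$ for adjacent $i,j$.

**Proposition 4.** *For every graph and all weights,*
$$\bar\vartheta(G,\beta)\le\gamma^*(\mathbb K_G)\le2\bar\vartheta(G,\beta).$$
*For unit weights, we also have $\gamma^*(\mathbb K_G)\le\xi_f(G)$.*

These bounds can be exponentially smaller than the coding bound. Let $m\ge4$ be a power of two, and join two points of $\{-1,1\}^m$ when they are orthogonal. A Hadamard matrix gives a clique of size $m$, and the points themselves give rank-one projections. Hence $\gamma^*=m=\log_2d$. By Frankl and Rödl (1987), the fractional chromatic number of this graph is at least a fixed positive power of $d$.

The lower bound in Proposition 4 is attained in this example and on all perfect graphs, by Lemma 5. It is nevertheless not the general answer.

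**Proposition 5.** *There is a graph $G$ for which Besag's pseudolikelihood has $\gamma^*(\mathbb K_G)>\bar\vartheta(G)$. Indeed, at $\gamma=\bar\vartheta(G)$, the expectations in (1) are unbounded.*

The largest possible ratio $\gamma^*(\mathbb K_G)/\bar\vartheta(G)$ therefore lies in $(1,2]$. We have not determined its value.

### 2.2 Batch and always-valid inference

Let $X_1,X_2,\dots$ be IID with parameter $\theta^*\in\Theta$. Let $\tilde\theta_n$ be any $\Theta$-valued estimator based on $X_{n+1},\dots,X_{2n}$, and let $\check\theta_{i-1}$ be any such estimator based on $X_1,\dots,X_{i-1}$. Define
$$U_n(\theta)=\prod_{i=1}^n\Lambda_\gamma(X_i;\tilde\theta_n,\theta),\qquad R_n(\theta)=\prod_{i=1}^n\Lambda_\gamma(X_i;\check\theta_{i-1},\theta).$$

**Proposition 6.** *Let $\gamma\ge\gamma^*(\mathbb K)$ be constant. Alternatively, for a product of full conditionals, evaluate each factor $\Lambda_\gamma(x;\tilde\theta,\theta)$ at $\gamma=2\max\{\kappa(K),\kappa(L)\}$. Then, for all $\alpha\in(0,1)$ and $n\in\mathbb N$,*
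$$\Pr\nolimits_{\theta^*}\big(U_n(\theta^*)\le1/\alpha\big)\ge1-\alpha,\qquad \Pr\nolimits_{\theta^*}\big(\forall k:R_k(\theta^*)\le1/\alpha\big)\ge1-\alpha.$$
*Conversely, for any constant $\gamma<\gamma^*(\mathbb K)$, the first inequality fails for some $\theta^*$, estimator, $n$ and $\alpha$.*

Thus $\gamma^*$ is the exact threshold for coverage of the sets $\{\theta:U_n(\theta)\le1/\alpha\}$. The second choice of $\gamma$ adapts to the parameters being compared, so it can be used when $\mathbb K$ contains all precision matrices.

## 3 Proofs

The factor two comes from the following inequality. We write $\sigma_j(Z)$ for the decreasingly ordered singular values of $Z$.

**Lemma 1.** *Let $P,Q\in\mathbb R^{d\times m}$ with $PP^\top\preceq I/2$. Let $C$ and $D$ be symmetric $m\times m$ matrices with $0\preceq C\preceq I/2$ and $D\succ0$. If $P^\top Q$ and $DC$ have the same singular values, then*
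$$\log\det(I-PP^\top+QQ^\top)\ge2\operatorname{tr}(C\log D)+2\operatorname{tr}C-2\operatorname{tr}(PP^\top).$$

*Proof.* Define
$$\psi(z)=\int_0^1\min\{2z,1/r\}\,\mathrm dr=\begin{cases}2z,&0\le z\le1/2,\\ 1+\log(2z),&z>1/2.\end{cases}$$
We bound $\sum_j\psi(\sigma_j(DC))$ from above and from below.

Take $0<s\le1/2$ and $z>0$, and put $t=\min\{z,1/2\}$, so that $\psi(z)=2t+2t\log(z/t)$. Concavity of the logarithm gives
$$\log\Big(1-s+\frac{z^2}{s}\Big)+2s\ \ge\ (1-t)\log\frac{1-s}{1-t}+t\log\frac{z^2}{st}+2s\ =\ \psi(z)+g(s),$$
where
$$g(s)=t\log\frac ts+(1-t)\log\frac{1-s}{1-t}+2(s-t),\qquad g'(s)=\frac{(s-t)(1-2s)}{s(1-s)}.$$
Since $g(t)=0$, we have $g\ge0$ on $(0,1/2]$. Including $z=0$ by continuity, we obtain
$$\log(1-s+z^2/s)+2s\ge\psi(z). \tag{5}$$

Now let $0\prec S\preceq I/2$. Let $s_j$ and $z_j^2$ be the decreasingly ordered eigenvalues of $S$ and $S^{1/2}QQ^\top S^{1/2}$, with $z_j\ge0$. Then
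$$\begin{aligned}\log\det(I-S+QQ^\top)&=\log\det\big(S-S^2+S^{1/2}QQ^\top S^{1/2}\big)-\log\det S\\ &\overset{\text{(i)}}{\ge}\sum_j\log\frac{s_j-s_j^2+z_j^2}{s_j}\\ &\overset{\text{(ii)}}{\ge}\sum_j\psi(z_j)-2\operatorname{tr}S,\end{aligned}$$
where (i) uses Lemma 3 and the monotonicity of $s-s^2$ on $[0,1/2]$, and (ii) uses (5). The inequality between the first and last expressions extends to singular $S$ by continuity.

For $S=PP^\top$, the non-zero $z_j$ are the non-zero singular values of $P^\top Q$. As $\psi(0)=0$, it follows that
$$\log\det(I-PP^\top+QQ^\top)+2\operatorname{tr}(PP^\top)\ge\sum_j\psi(\sigma_j(DC)). \tag{6}$$

For the lower bound, let $r\in(0,1)$, and obtain $D_r$ from $D$ by replacing each eigenvalue $\delta$ with $\min\{\delta,1/r\}$. We have $\|D_rD^{-1}\|\le1$ and $\|D_rC\|\le1/(2r)$. Lemma 4(a) therefore gives
$$\sum_j\min\{2\sigma_j(DC),1/r\}\ \ge\ 2\sum_j\sigma_j(D_rC)\ \ge\ 2\operatorname{tr}(D_rC).$$
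Since $\int_0^1\min\{\delta,1/r\}\,\mathrm dr=\psi(\delta/2)\ge1+\log\delta$, we have $\int_0^1D_r\,\mathrm dr\succeq I+\log D$. Integrating the last display and using $C\succeq0$ yields
$$\sum_j\psi(\sigma_j(DC))\ge2\operatorname{tr}C+2\operatorname{tr}(C\log D).$$
Together with (6), this proves the lemma. ∎

The next lemma turns (1) into a statement about determinants. It holds for every CL.

**Lemma 2.** *Let $M=K+(H_L-H_K)/\gamma$.*

*(a) If $\tilde\mu=\mu$, then $\mathcal E_\gamma(\tilde\theta,\theta)$ is infinite unless $M\succ0$, in which case*
$$\mathcal E_\gamma(\tilde\theta,\theta)^2=e^{(\phi_L-\phi_K)/\gamma}\,\frac{\det K}{\det M}.$$

*(b) If $\gamma\ge\kappa(K)$, then $\mathcal E_\gamma(\tilde\theta,\theta)$ is maximised over $\tilde\mu$ at $\tilde\mu=\mu$.*

*(c) If $L=K$, then $\mathcal E_\gamma(\tilde\theta,\theta)\le1$ for all $\tilde\mu$ if and only if $\gamma\ge\kappa(K)$.*

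*Proof.* Translate so that $\mu=0$. Then
$$\mathcal E_\gamma(\tilde\theta,\theta)=e^{(\phi_L-\phi_K)/(2\gamma)}\frac{(\det K)^{1/2}}{(2\pi)^{d/2}}\int e^{-q(x)/2}\,\mathrm dx,$$
where
$$q(x)=x^\top(K-H_K/\gamma)x+(x-\tilde\mu)^\top H_L(x-\tilde\mu)/\gamma.$$
Part (a) is a Gaussian integral.

In (b), we may assume $M\succ0$, by (a). Both terms of $q$ are non-negative, so completing the square gives $q(x)=(x-x_0)^\top M(x-x_0)+q_0$ with $q_0\ge0$. When $\tilde\mu=0$, we have $q_0=0$.

In (c), put $S=K^{-1/2}H_KK^{-1/2}/\gamma\succeq0$ and $\delta=K^{1/2}\tilde\mu$. The integral gives $\log\mathcal E_\gamma=\delta^\top(S^2-S)\delta/2$. This is non-positive for all $\delta$ exactly when $S\preceq I$. ∎

### 3.1 Proof of Proposition 1

Let $F_K$ be the matrix with block columns $\sqrt{\beta_A/\gamma}\,I_AK_{AA}^{-1/2}$, and define $F_L$ likewise. By (3), $H_K/\gamma=KF_KF_K^\top K$. Put
$$P=K^{1/2}F_K,\qquad Q=K^{-1/2}LF_L,\qquad C=F_L^\top LF_L,$$
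so that $K^{-1/2}MK^{-1/2}=I-PP^\top+QQ^\top\succeq I-PP^\top$.

The largest eigenvalues of $PP^\top$ and $C$ are $\kappa(K)/\gamma$ and $\kappa(L)/\gamma$, respectively. Both are at most $1/2$. Moreover, $P^\top P$ and $C$ have the same diagonal blocks $(\beta_A/\gamma)I$, and hence the same trace.

The matrices $F_K$ and $F_L$ differ by a block diagonal factor, which gives
$$P^\top Q=F_K^\top LF_L=\operatorname{diag}\big(K_{AA}^{-1/2}L_{AA}^{1/2}\big)_A\;C.$$
Take polar decompositions $K_{AA}^{-1/2}L_{AA}^{1/2}=O_AD_A$, with $O_A$ orthogonal and $D_A\succ0$, and set $D=\operatorname{diag}(D_A)_A$. Then $P^\top Q$ and $DC$ have the same singular values. Lemma 1 now yields
$$\log\frac{\det M}{\det K}\ \ge\ 2\operatorname{tr}(C\log D)=\frac2\gamma\sum_A\beta_A\log\det D_A=\frac{\phi_L-\phi_K}{\gamma}.$$
By Lemma 2(a) and (b), $\mathcal E_\gamma(\tilde\theta,\theta)\le1$. The lower bound on $\gamma^*$ is (2), which follows from Lemma 2(c). ∎

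### 3.2 Proof of Proposition 2

Let $\gamma$ be valid, let $K=\Sigma^{-1}$ be interior to $\mathbb K$, and let $Z$ be symmetric. Take zero means and
$$L=(\Sigma+t\Sigma Z\Sigma)^{-1}=K-tZ+t^2Z\Sigma Z+O(t^3),$$
which belongs to $\mathbb K$ for small $t$. A change of measure and Jensen's inequality give
$$0\ge\log\mathcal E_\gamma(\tilde\theta,\theta)\ge\mathrm E_{\tilde\theta}\log\Lambda_\gamma-\mathrm E_{\tilde\theta}\log\frac{p(X;\tilde\theta)}{p(X;\theta)}.$$
The last expectation is $t^2\operatorname{tr}(Z\Sigma Z\Sigma)/4+O(t^3)$. Since $KL^{-1}K=K+tZ$, the first satisfies
$$2\gamma\,\mathrm E_{\tilde\theta}\log\Lambda_\gamma=\sum_i\Big(\log\frac{L_{ii}}{K_{ii}}+t\frac{Z_{ii}}{K_{ii}}\Big)=t^2\sum_i\Big(\frac{(Z\Sigma Z)_{ii}}{K_{ii}}-\frac{Z_{ii}^2}{2K_{ii}^2}\Big)+O(t^3).$$
Letting $t\to0$, we find
$$\sum_i\Big(\frac{2(Z\Sigma Z)_{ii}}{K_{ii}}-\frac{Z_{ii}^2}{K_{ii}^2}\Big)\le\gamma\operatorname{tr}(Z\Sigma Z\Sigma). \tag{7}$$
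By continuity, (7) also holds at positive definite limits of interior points.

For (a), rescale the coordinates so that $K=K^\circ$, and take $Z=vv^\top$. Then (7) reads $2/\kappa(K)-\sum_iv_i^4\le\gamma/\kappa(K)^2$, as required.

If $K\in\mathbb K_+$, then $I-K^\circ$ has non-negative entries and largest eigenvalue below one. By the Perron–Frobenius theorem, its spectral radius is below one, so $\kappa(K)<2$. The upper bounds in (b) and (c) now follow from Proposition 1 and Nguyen's bound $\gamma^*\le d$.

For the lower bounds, the case $d=1$ follows from (2). Otherwise, choose $r_1,r_2\in[r]$ with $r_1+r_2=\min\{d,2r\}$, taking $r=2$ in (c). Let $K$ be block diagonal, with blocks
$$(1-\varepsilon)b_kb_k^\top+\varepsilon I,\qquad b_k=(1,-1,1,\dots)^\top\in\mathbb R^{r_k},\qquad k=1,2,$$
followed by an identity block if necessary. This matrix has unit diagonal and is interior to $\mathbb K_r$. When $r=2$, it is also a limit of interior points of $\mathbb K_+$.

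The two blocks supply unit eigenvectors $v_1,v_2$ with disjoint supports and eigenvalues $\lambda_k=(1-\varepsilon)r_k+\varepsilon$. With $Z=v_1v_2^\top+v_2v_1^\top$, inequality (7) becomes
$$2(\lambda_1^{-1}+\lambda_2^{-1})\le\frac{2\gamma}{\lambda_1\lambda_2}.$$
Hence $\gamma\ge\lambda_1+\lambda_2$, and it remains to let $\varepsilon\to0$. ∎

### 3.3 Proof of Proposition 3

Let $\eta_1,\zeta_1,\dots,\eta_m,\zeta_m$ be independent standard normal variables, and let $\xi$ be an independent centred normal variable with variance $\nu$. Put $Y_t=\xi+\varepsilon\eta_t$ and $Z_t=\xi+\zeta_t$. Let $\mathbb K$ consist of the resulting precision matrices for $\varepsilon\in(0,1]$ and $\nu\in\{0,m\}$, and use the CL $\prod_tp(y_t\mid z_t)$.

Here $\kappa$ is the largest eigenvalue of the correlation matrix of the residuals $Y_t-\mathrm E[Y_t\mid Z_t]$. For $\nu=0$, the residuals are independent. For $\nu=m$, they equal $Y_t-bZ_t$ with $b=m/(m+1)$, and have variance $b+\varepsilon^2$ and pairwise covariance $b/(m+1)$. In both cases $\kappa\le2$.

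Fix $\varepsilon$ and take zero means, with $\nu=m$ in $\theta$ and $\nu=0$ in $\tilde\theta$. The event $\{|\xi|\le\varepsilon,\ \max_t|\eta_t|\le1\}$ has probability of order $\varepsilon$. On it, each conditional density under $\tilde\theta$ is at least $e^{-2}/(\sqrt{2\pi}\,\varepsilon)$, while each under $\theta$ is at most $(2\pi b)^{-1/2}$.

Thus $\mathcal E_\gamma$ is at least a constant multiple of $\varepsilon^{1-m/\gamma}$, which is unbounded if $\gamma<m$. The value $\gamma=m$ is valid by Nguyen (2020). ∎

### 3.4 Proof of Proposition 4

Let $K\succeq0$ be supported on $G$ and have positive diagonal, and write $\Delta_K=\operatorname{diag}(K_{ii}/\beta_i)$. Then
$$H_K=K\Delta_K^{-1}K,\qquad K\preceq\bar\vartheta(G,\beta)\,\Delta_K. \tag{8}$$
The identity is (3), which we also use as a definition for singular $K$. For the inequality, $\Delta_K^{-1/2}K\Delta_K^{-1/2}$ is the Gram matrix of vectors $\sqrt{\beta_i}\,u_i$, where $(u_i)$ is a representation. Its largest eigenvalue is $\max_u\sum_i\beta_i\langle u,u_i\rangle^2$.

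Every representation arises in this way, and $K+\varepsilon I\in\mathbb K_G$. Hence $\kappa(\mathbb K_G)=\bar\vartheta(G,\beta)$, and Proposition 1 gives the first assertion.

Now take unit weights, a family $(\Pi_i)$ as in the definition of $\xi_f$, and $\gamma=m/r$. Doubling $m$ and $r$ if necessary, we may take the projections to be real. By Lemma 5, $\gamma\ge\kappa(\mathbb K_G)$, so Lemma 2(b) reduces the problem to equal means. Rescale the coordinates so that $K$ has unit diagonal, and put $B=\Delta_L^{-1/2}L-K$. This matrix is supported on $G$, and
$$M=K+(KB+B^\top K+B^\top B)/\gamma.$$

Let $\Xi=\bigoplus_i\Pi_i$ act on $\mathbb R^d\otimes\mathbb R^m$. For any $W$ supported on $G$, we have $\Xi(W\otimes I)\Xi=\bigoplus_iW_{ii}\Pi_i$. Therefore $T=I+\Xi(B\otimes I)$ satisfies
$$\det T=\det\big(I+\Xi(B\otimes I)\Xi\big)=\prod_iL_{ii}^{r/2},$$
and
$$T^\top(K\otimes I)T=K\otimes I+(K\otimes I)\Xi(B\otimes I)+(B^\top\otimes I)\Xi(K\otimes I)+(B^\top\otimes I)\Xi(B\otimes I).$$
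Compress this positive definite matrix to each of the $m$ coordinate copies of $\mathbb R^d$. Since $\operatorname{tr}\Pi_i/m=1/\gamma$, the average of the compressions is $M$. By Lemma 4(b),
$$\det M\ge\det\big(T^\top(K\otimes I)T\big)^{1/m}=\det K\prod_iL_{ii}^{1/\gamma}.$$
Lemma 2(a) shows that $m/r$ is valid. Taking the infimum completes the proof. ∎

### 3.5 Proof of Proposition 5

Suppose that $K,L\succeq0$ are supported on $G$, have positive diagonals, and satisfy
$$\dim\ker M>\dim\ker K=:n_0. \tag{9}$$
Replace them by $K+\varepsilon I$ and $L+\varepsilon I$. By (8), $M$ changes by $O(\varepsilon)$, so its determinant is $O(\varepsilon^{n_0+1})$. The determinant of $K+\varepsilon I$ has exact order $\varepsilon^{n_0}$, and the terms $\phi$ remain bounded. Lemma 2(a) then shows that $\mathcal E_\gamma\to\infty$.

We first arrange (9) at $\gamma=1$ for a weighted graph with $\bar\vartheta(G,\beta)\le1$. The construction uses orthogonality relations in the style of Kochen and Specker (1967), with an asymmetric version of the pentagon of Lovász (1979).

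**The graph.** Consider the vectors
$$\begin{aligned}v_1&=(1,1,0),&v_2&=(-1,1,0),&v_3&=(1,1,4),&v_4&=(1,7,-2),\\ v_5&=(-1,1,3),&v_6&=(2,2,-1),&v_7&=(-5,1,1),&v_8&=(3,-3,2).\end{aligned}$$
Consecutive vectors in the cycle $v_1,\dots,v_5,v_1$ are orthogonal. The triples $\{v_2,v_3,v_6\}$, $\{v_3,v_4,v_7\}$ and $\{v_5,v_1,v_8\}$ are orthogonal bases, and they cover all eight vectors. No $v_k$ is orthogonal to $(1,0,0)$ or to $(0,1,1)$.

Give $\mathbb R^{20}$ an orthonormal basis consisting of $s_1,\dots,s_8$ and vectors $e_a$, with *labels* $a=(f,h)\in[4]\times[3]$. Put $c=s_1+\dots+s_8$. For $i\ne j$, the *cell* $(a,i,j)$ is the image of $\{v_1,\dots,v_8\}$ under
$$(t_0,t_1,t_2)\mapsto t_0e_a+t_1s_i+t_2s_j.$$
The images of the three bases are its *triangles*. The vertex set of $G$ is the union of the cells, two vertices are adjacent when they are orthogonal, and
$$\beta_y=\frac{\langle c,y\rangle^2}{8|y|^2}>0.$$
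For any representation $(u_y)$, the vectors $u_y\otimes y/|y|$ are orthonormal. Bessel's inequality, applied to $u\otimes c/\sqrt8$, gives $\bar\vartheta(G,\beta)\le1$.

Vectors $x\in\mathbb R^d$ are now indexed by vertices. For $g\in\mathbb R^{20}$ and a clique $R$, write
$$x^g=(\langle g,y\rangle)_y,\qquad\Gamma_R(x)=\sum_{y\in R}x_y\,y/|y|^2.$$
Thus $\Gamma_R(x^g)$ is the orthogonal projection of $g$ onto the span of $R$.

**The matrix $K$.** For each label $a=(f,h)$ and unordered pair $\{i,j\}$, fix a clique $R$ as follows. Split the other six indices into two ordered triples, and assign one triple to each of the two other labels $a'=(f,h')$. For the triple $(i',j',k')$ assigned to $a'$, take the images of $v_3,v_6$ in the cell $(a',i',j')$ and of $v_5,v_8$ in the cell $(a',i',k')$. These four vectors form an orthogonal basis of the span of $e_{a'},s_{i'},s_{j'},s_{k'}$.

The resulting eight vertices form a clique $R$. Each is adjacent to every vertex of the cell $(a,i,j)$, and the projection of $c$ onto their span is $c-s_i-s_j$.

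Put $\rho=-\langle c,\Gamma_R(x)\rangle$, and let $x_1,\dots,x_8$ be the coordinates of $x$ on the cell. Summing over its three triangles $T$, define
$$\begin{aligned}q_{aij}(x)={}&\sum_T\big(\langle c,\Gamma_T(x)\rangle-\rho\big)^2+42(x_1+2x_2+x_3-4\rho)^2\\ &+3(7x_1+x_4+8x_5-22\rho)^2+7(3x_1-2x_3-x_4+6\rho)^2.\end{aligned}$$
The terms $x_1x_3$ and $x_1x_4$ cancel, so the matrix of this form is supported on $G$. Define $K$ by $x^\top Kx=\sum_{a,i,j}q_{aij}(x)$. It is positive semidefinite, has positive diagonal, and is block diagonal with respect to the first component $f$ of the label.

The six linear forms in $q_{aij}$ are independent as functions of $(x_1,\dots,x_8,\rho)$. Indeed, each triangle has its own variable among $x_6,x_7,x_8$, and two of the remaining three forms are singled out by $x_2$ and $x_5$. Furthermore,
$$v_1+2v_2+v_3=(0,4,4),\quad7v_1+v_4+8v_5=(0,22,22),\quad3v_1-2v_3-v_4=(0,-6,-6).$$
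Counting dimensions, $q_{aij}(x)=0$ if and only if there is a $g\in\operatorname{span}\{e_a,s_i,s_j\}$ with
$$x_y=\langle g,y\rangle\ \text{ on the cell},\qquad\rho=\langle g,c\rangle. \tag{10}$$

Let $x\in\ker K$, and put $\tau_{aij}=\langle g,e_a\rangle$, with $g$ as in (10). Then
$$\tau_{aij}=\frac{x_1-x_2}{2}=\frac{\rho-x_7}{5}.$$
The middle expression does not depend on $j$, and the last is symmetric in $i$ and $j$. Hence $\tau_{aij}$ depends only on $a$. Calling it $\tau_a(x)$, we obtain
$$\langle e_a,\Gamma_T(x)\rangle=\tau_a(x)\quad\text{for all }x\in\ker K\text{ and all triangles }T\text{ with label }a. \tag{11}$$

Next, (10) shows that $Kx^g=0$ whenever $g\perp c$. Sum $(x^g)^\top Kx^g$ over an orthonormal basis containing $c/\sqrt8$. Since $K$ is supported on $G$,
$$(x^c)^\top Kx^c=8\sum_{y,y'}K_{yy'}\langle y,y'\rangle=8\sum_yK_{yy}|y|^2=(x^c)^\top\Delta_Kx^c.$$
By (8), $\Delta_K-K\succeq0$, and so $Kx^c=\Delta_Kx^c$.

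Let $V$ be the four-dimensional space spanned by the restrictions of $x^c$ to the four blocks of $K$. Then $K$ and $\Delta_K$ agree on $V$. Consequently, $V\cap\ker K=\{0\}$, and $K-H_K$ vanishes on $V\oplus\ker K$.

**The matrix $L$.** Choose $h\in[3]$, a partition of $[8]$ into ordered pairs $(i_f,j_f)$ for $f\in[4]$, and a triangle $T_f$ in each cell $((f,h),i_f,j_f)$. The union of the four triangles is a clique. Define $x^\top Lx$ as the sum, over all such choices, of
$$\Big(\sum_{f=1}^4\big\langle e_{(f,h)},\Gamma_{T_f}(x)\big\rangle\Big)^2.$$
Then $L$ is positive semidefinite, is supported on $G$, and has positive diagonal.

It vanishes on $V$, because for $x\in V$ each $\Gamma_{T_f}(x)$ is a multiple of $s_{i_f}+s_{j_f}$. By (11), it also vanishes on the subspace of $\ker K$ defined by the three equations
$$\sum_f\tau_{(f,h)}(x)=0,\qquad h\in[3].$$
Therefore $M=K-H_K+H_L$ has a kernel of dimension at least $4+(n_0-3)$, which proves (9).

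**Unit weights.** Choose $N\in\mathbb N$ so that all $N\beta_y$ are integers. Form $G'$ by replacing each vertex $y$ with a clique of $N\beta_y$ copies, and joining all copies of adjacent vertices. In (4) for $G'$, select from each clique the copy with the largest term. The selected vectors represent $G$, so $\bar\vartheta(G')\le N\bar\vartheta(G,\beta)\le N$.

Let $J$ be the surjective linear map that adds the coordinates within each clique. The matrices $K'=J^\top KJ$ and $L'=J^\top LJ$ are supported on $G'$. With unit weights and $\gamma=N$, formula (8) gives $M'=J^\top MJ$. Passing from $K,M$ to $K',M'$ adds $\dim\ker J$ to both nullities, so (9) persists.

Thus the expectations are unbounded at $\gamma=N$. By Jensen's inequality, they are also unbounded at $\gamma=\bar\vartheta(G')\le N$. Since the valid normalisers form a closed half-line, $\gamma^*(\mathbb K_{G'})>\bar\vartheta(G')$. ∎

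### 3.6 Proof of Proposition 6

The first assertion follows by the argument of Wasserman et al. (2020) and Nguyen (2020). By (1) or Proposition 1, each factor of $U_n(\theta^*)$ has mean at most one, conditionally on the second subsample. The factors are conditionally independent, so Markov's inequality applies. Similarly, $R_n(\theta^*)$ is a non-negative supermartingale starting at one, so Lemma 6 applies.

For the converse, choose $\gamma'\in(\gamma,\gamma^*)$ and a pair with $\mathcal E_{\gamma'}(\tilde\theta,\theta^*)>1$. Use the constant estimator $\tilde\theta$, and put $s=\gamma/\gamma'<1$. If coverage held for every $n$ and $\alpha$, then $\Pr_{\theta^*}(U_n(\theta^*)>t)\le1/t$ for all $t>1$. This would give
$$\mathcal E_{\gamma'}(\tilde\theta,\theta^*)^n=\mathrm E_{\theta^*}\big[U_n(\theta^*)^s\big]\le1+\int_1^\infty st^{s-2}\,\mathrm dt=\frac1{1-s}$$
for all $n$, which is impossible. ∎

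## Appendix

### Technical requirements

The following results are used without proof.

**Lemma 3 (Fiedler's inequality).** *If $A,B\succeq0$ have eigenvalues $a_1\ge\dots\ge a_d$ and $b_1\ge\dots\ge b_d$, then $\det(A+B)\ge\prod_j(a_j+b_j)$.*

**Lemma 4.** *(a) For real square matrices, $\operatorname{tr}Z\le\sum_j\sigma_j(Z)$ and $\sigma_j(YZ)\le\|Y\|\sigma_j(Z)$.*

*(b) If $W\succ0$ has equally sized diagonal blocks $W_1,\dots,W_m$, then*
$$\det\Big(\frac1m\sum_kW_k\Big)^m\ge\prod_k\det W_k\ge\det W.$$

**Lemma 5.** *For every graph, the clique number, $\bar\vartheta$, $\xi_f$, the fractional chromatic number and the chromatic number are in non-decreasing order.*

**Lemma 6 (Ville's inequality).** *A non-negative supermartingale starting at one ever reaches $1/\alpha$ with probability at most $\alpha$.*

Lemma 3 is due to Fiedler (1971). Lemma 4 can be found in Horn and Johnson (2013); part (b) combines concavity of $\log\det$ with Fischer's inequality. For Lemma 5, see Lovász (1979) and Mančinska and Roberson (2016, Section 6). For Lemma 6, see Howard et al. (2020, Lemma 1).

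## References

Besag, J. (1974). Spatial interaction and the statistical analysis of lattice systems. *Journal of the Royal Statistical Society B*, 36, 192–236.

Besag, J. (1975). Statistical analysis of non-lattice data. *The Statistician*, 24, 179–195.

Brascamp, H. J. & Lieb, E. H. (1976). Best constants in Young's inequality, its converse, and its generalization to more than three functions. *Advances in Mathematics*, 20, 151–173.

Chen, W.-K., Dafnis, N., & Paouris, G. (2015). Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Advances in Mathematics*, 280, 643–689.

Fiedler, M. (1971). Bounds for the determinant of the sum of Hermitian matrices. *Proceedings of the American Mathematical Society*, 30, 27–31.

Frankl, P. & Rödl, V. (1987). Forbidden intersections. *Transactions of the American Mathematical Society*, 300, 259–286.

Grötschel, M., Lovász, L., & Schrijver, A. (1986). Relaxations of vertex packing. *Journal of Combinatorial Theory B*, 40, 330–343.

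Horn, R. A. & Johnson, C. R. (2013). *Matrix Analysis* (2nd ed.). Cambridge University Press.

Howard, S. R., Ramdas, A., McAuliffe, J., & Sekhon, J. (2020). Time-uniform Chernoff bounds via nonnegative supermartingales. *Probability Surveys*, 17, 257–317.

Janson, S. (2004). Large deviations for sums of partly dependent random variables. *Random Structures and Algorithms*, 24, 234–248.

Karlin, S. & Rinott, Y. (1983). M-matrices as covariance matrices of multinormal distributions. *Linear Algebra and its Applications*, 52/53, 419–438.

Kochen, S. & Specker, E. P. (1967). The problem of hidden variables in quantum mechanics. *Journal of Mathematics and Mechanics*, 17, 59–87.

Lovász, L. (1979). On the Shannon capacity of a graph. *IEEE Transactions on Information Theory*, 25, 1–7.

Malioutov, D. M., Johnson, J. K., & Willsky, A. S. (2006). Walk-sums and belief propagation in Gaussian graphical models. *Journal of Machine Learning Research*, 7, 2031–2064.

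Mančinska, L. & Roberson, D. E. (2016). Quantum homomorphisms. *Journal of Combinatorial Theory B*, 118, 228–267.

Nguyen, H. D. (2020). Universal inference with composite likelihoods. arXiv:2009.00848.

Nguyen, H. D., Bagnall-Guerreiro, J., & Jones, A. T. (2021). Universal inference with composite likelihoods. arXiv:2106.14399.

Pelekis, C., Ramon, J., & Wang, Y. (2017). Hölder-type inequalities and their applications to concentration and correlation bounds. *Indagationes Mathematicae*, 28, 170–182.

van Erven, T., Grünwald, P. D., Mehta, N. A., Reid, M. D., & Williamson, R. C. (2015). Fast rates in statistical and online learning. *Journal of Machine Learning Research*, 16, 1793–1861.

Varin, C., Reid, N., & Firth, D. (2011). An overview of composite likelihood methods. *Statistica Sinica*, 21, 5–42.

Wasserman, L., Ramdas, A., & Balakrishnan, S. (2020). Universal inference. *Proceedings of the National Academy of Sciences*, 117, 16880–16890.
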